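# On the Number of Tests Needed to Impose Monotonicity and Curvature under a Flat Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity and concavity are often imposed by checking a fixed list of necessary conditions. We ask how long the list must be if a prior draw that passes it is to be regular with high probability. We use the functional form and flat priors of McCausland (2008): polynomials in the shifted logarithms of $n$ goods, with $N$ coefficients. For fixed $n$ and large $N$, the answer is $N^{n+1/2}$ linear inequalities, or $N^{1+n/2}$ points at which the gradient and the whole Hessian are checked, up to logarithmic factors. The lower bounds contain no logarithms and hold however the tests are placed. In particular, a draw that passes $L\ge N$ necessary linear inequalities is regular with probability at most $\exp(-cN(N/L)^{2/(2n-1)})$. The upper bounds use tests adapted to the prior mean.

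**Key words:** Bayesian methods; Shape restrictions; Polyhedral approximation; Log-concave measures

## 1 Introduction

Economic theory restricts a utility or cost function at every point of its domain. We call a function *regular* if it is non-decreasing and concave. For a flexible functional form, regularity is an infinite system of linear inequalities in the coefficients, and applied work usually checks finitely many conditions in its place.

Gallant and Golub (1984) search numerically for the worst violation of a curvature restriction. Terrell (1996) keeps those posterior draws that are regular on a grid. Wolff, Heckelei and Mittelhammer (2010) study how to reduce the set of points to be checked.

McCausland (2008) brings together the two objects we study. His priors are flat on parallel sections of the cone of regular coefficient vectors. His simulation methods enclose that cone in a polyhedral cone $\{\lambda:V\lambda\ge0\}$, whose rows are necessary conditions. He supplements $V$ with root finding and a numerical search, and cautions that an irregular function may escape detection.

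One might hope to dispense with the search by adding rows to $V$. We determine how many rows this takes. With $N$ coefficients and $n$ goods, the flat prior on the enclosing cone can be close to the intended prior only if $V$ has at least $cN^{n+1/2}$ rows. That many suffice, up to logarithms. For two goods and degree less than $k$ in each, there are about $k^2$ coefficients, but one needs about $k^5$ inequalities or $k^4$ grid points.

The closest mathematical results are of two kinds. The first concerns grids on which a polynomial nearly attains its extreme values; see Ehlich and Zeller (1964) and Bloom et al. (2012). Barvinok (2014) uses Chebyshev polynomials to construct economical polytopes, and Ergür (2019) bounds the number of facets needed to approximate cones of non-negative forms within a constant ratio. These results measure error by a worst-case dilation. Dilation by a constant changes volume by a factor exponential in $N$, so they do not determine the probability we need.

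The second kind concerns approximation in volume. Gruber (1993) and Böröczky (2000) obtain asymptotic formulas for a fixed smooth body as the number of facets grows. Our bodies have flat directions and growing dimension. Narayanan (2020) studies Lebesgue measure on concave functions in growing dimension, but on a lattice, where the constraints are already finite in number. For our problem we know of no earlier lower bound beyond the $N$ rows needed for a proper prior.

The exponent has a simple explanation. Concavity requires a quadratic form to be non-negative at each location and in each direction, a family with $2n-1$ parameters. If one such condition holds with slack at most $\delta$, its $2n-1$ derivatives with respect to these parameters must be $O(\sqrt\delta)$, in suitable units. This suggests a probability of order $\delta^{n+1/2}$. A prior draw lies within about $1/N$ of the boundary, so about $N^{n+1/2}$ tests are needed to notice this. The difficulty is to make the argument uniform in $N$ for a prior whose moments are unknown. We do so by comparing the boundary measure of the prior with localized polynomials.

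Section 2 gives definitions and states the results. Section 3 proves the lower bound, which is our main contribution. Section 4 constructs tests that nearly attain it, using ideas of Bloom et al. (2012) and Barvinok (2014). Section 5 extends the lower bound to posterior distributions, and Section 6 concludes.

## 2 Cones, Priors and Tests

### 2.1 The Regular Cone

Fix $n\ge1$, a box $\bar X=\prod_i[0,\bar x_i]$, an interior point $x^*$ and constants $\xi_i>0$. Following McCausland (2008), let

$$\phi_i(x)=\log\frac{x_i+\xi_i}{x_i^*+\xi_i},\qquad Z=\phi(\bar X).$$

For $k\ge3$, let $\mathcal P_k$ be the space of polynomials of degree less than $k$ in each variable with no constant term. Its dimension is $N=k^n-1$. The functional form is $u=p\circ\phi$ with $p\in\mathcal P_k$. Define

$$H_p(z)=\operatorname{diag}(\nabla p(z))-\nabla^2p(z).$$

The matrix $-\nabla^2u(x)$ is congruent to $H_p(\phi(x))$. The regular cone is therefore

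$$\Lambda=\{p\in\mathcal P_k:\ \nabla p\ge0\text{ and }H_p\succeq0\text{ on }Z\}.$$

The polynomial $p_0(z)=\sum_iz_i$ has $H_{p_0}=I$ and is interior to $\Lambda$.

### 2.2 Flat Priors

Let $\ell$ be a linear functional that is positive on $\Lambda\setminus\{0\}$, scaled so that $\ell(p_0)=1$. A *flat prior* on a cone draws $\ell(p)$ from a density $h$ on $(0,\infty)$, and then draws $p$ uniformly from that section of the cone. Our lower bound uses the following condition.

**Condition A.** There are a cube $B\subseteq Z$ and a constant $b$, both independent of $k$, such that $\max_Bp-\min_Bp\le b\,\ell(p)$ for all $p\in\Lambda$.

Both of McCausland's explicit choices of $\ell$ satisfy it. This is clear for the range $u(\bar x)-u(0)$. His other choice is $\sum_i\Delta u_i/\beta_i$, where $\beta_i>0$ and $\Delta u_i$ is the increase in $u$ across $\bar X$ along the $i$th coordinate line through $x^*$. Regularity gives $\partial_iu(x^*)\le\Delta u_i/x_i^*$. Hence for $x^*\le x\le\bar x$,

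$$0\le u(x)-u(x^*)\le\sum_i\frac{\bar x_i-x_i^*}{x_i^*}\,\Delta u_i. \tag{1}$$

### 2.3 Batteries of Tests

A *battery* consists of two lists, both fixed before $p$ is drawn:

1. $L$ linear tests $a_i(p)\ge0$, where each $a_i$ is any linear functional non-negative on $\Lambda$.
2. $G$ Hessian tests $H_p(z_j)\succeq0$, where $z_j\in Z$.

A battery is *linear* if $G=0$. A *grid battery* of size $G$ checks the Hessian and the $n$ gradient components at each of $G$ arbitrary points, so that $L=nG$.

Let $\Gamma\supseteq\Lambda$ be the cone of polynomials that pass every test, and define

$$R(\Gamma)=\frac{\operatorname{vol}(\Lambda\cap\{\ell=1\})}{\operatorname{vol}(\Gamma\cap\{\ell=1\})}.$$

We set $R=0$ if the denominator is infinite. Otherwise $R(\Gamma)$ is the probability that a draw from the flat prior on $\Gamma$ is regular. Also, $1-R(\Gamma)$ is the total variation distance between the flat priors on $\Gamma$ and $\Lambda$.

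Write $M(A)=\int_Ae^{-N\ell(p)}\,dp$. Then

$$R(\Gamma)=M(\Lambda)/M(\Gamma). \tag{2}$$

Indeed, if the section of $\Gamma$ is unbounded, both sides vanish. If it is bounded, then $\ell>0$ on $\Gamma\setminus\{0\}$, and we integrate over sections.

### 2.4 Results

Put

$$\tau(L,G)=\min\left\{1,\ (N/L)^{2/(2n-1)},\ (N/G)^{2/n}\right\},$$

with $N/0=\infty$.

**Result 2.1 (Lower bound)** *Assume Condition A. There are $c>0$ and $k_0$, depending only on $n,Z,B,b$, such that for $k\ge k_0$ every battery satisfies*

$$R(\Gamma)\le\exp(-cN\tau(L,G)).$$

**Result 2.2 (Upper bound)** *Let $k\ge3$, $0<\eta\le1/2$ and $K=(N/\eta)\log^3(N/\eta)$. For every $\ell$ positive on $\Lambda\setminus\{0\}$, there are a linear battery with $L\le CNK^{n-1/2}$ and a grid battery with $G\le CNK^{n/2}$, each with $R(\Gamma)\ge1-\eta$. Here $C$ depends only on $n$.*

**Result 2.3** *Assume Condition A, and let $k$ be large and $0<\eta\le1/2$. The smallest linear battery and the smallest grid battery with $R\ge1-\eta$ have sizes at least*

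$$cN(N/\eta)^{n-1/2}\qquad\text{and}\qquad cN(N/\eta)^{n/2},$$

*respectively. Both bounds are attained up to powers of $\log(N/\eta)$.*

**Proof.** If $R\ge1-\eta\ge e^{-2\eta}$, Result 2.1 gives $\tau\le2\eta/(cN)$, which is less than one for large $k$. For a linear battery, solve for $L$. For a grid battery, use $\tau(nG,G)\ge n^{-2}\min\{1,(N/G)^{2/n}\}$. Result 2.2 gives the upper bounds. □

Result 2.1 also bounds the size of the violations that go undetected. The set $\{p:\ell(p)=1,\ p+sp_0\in\Lambda\}$ has $(1+s)^{N-1}$ times the volume of the regular section. So adding $\frac c2\tau\,\ell(p)p_0$ to a draw from $\Gamma$ still leaves it irregular, except with probability at most $e^{-cN\tau/2}$.

The proofs use three standard facts about log-concave distributions.

- **(F1)** Linear images of log-concave vectors are log-concave. If $X$ is log-concave and $g$ is concave, then $s\mapsto\Pr[g(X)\ge s]$ is log-concave (Prékopa, 1973).
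- **(F2)** A log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at most $C_de^{-c_d|y|}$ (see Kim and Samworth, 2016). In particular, $(\mathbb Ef^2)^{1/2}\le C\,\mathbb E|f|$ for every scalar log-concave $f$.
- **(F3)** A non-negative log-concave $f$ with mean one has $\mathbb Ef^r\le r!$ for integers $r\ge1$, and so $\mathbb Ee^{f/2}\le2$ (Karlin, Proschan and Barlow, 1961).

## 3 A Lower Bound for All Batteries

In this section, constants depend only on $n,Z,B,b$, and $k$ is sufficiently large. We may assume $M(\Gamma)<\infty$.

### 3.1 Tightening the Tests

Discard any zero functionals and scale the others so that $a_i(p_0)=1$. Each test has a *slack*, which is either $a_i(p)$ or the smallest eigenvalue of $H_p(z_j)$. Every slack is concave in $p$ and increases by $s$ when we add $sp_0$. Let $g$ be the minimum slack. For $0\le t\le1$, define

$$Q_t=\Lambda\cap\{g\ge t\}=\Lambda\cap(\Gamma+tp_0).$$

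We will show that $M(Q_t)$ decreases more slowly than $M(\Gamma+tp_0)=e^{-Nt}M(\Gamma)$.

Fix $t\in(0,1]$, and let $X$ have the log-concave density $e^{-N\ell}/M(Q_t)$ on $Q_t$. Since $\Lambda+tp_0\subseteq Q_t\subseteq\Lambda$, we have $\mathbb Ee^{N\ell(X)/2}\le2^Ne^{Nt}$. Jensen's inequality gives

$$\mathbb E\,\ell(X)\le4. \tag{3}$$

Write $p=r+sp_0$ with $r\in\ker\ell$, and normalize Lebesgue measure as $dr\,ds$. Then $\Lambda=\{s\ge\sigma_0(r)\}$ for a convex Lipschitz function $\sigma_0$, and

$$Q_t=\{s\ge\sigma_t(r)\},\qquad\sigma_t(r)=\max\{\sigma_0(r),\,t-g(r)\}.$$

Thus $M(Q_t)=N^{-1}\int e^{-N\sigma_t(r)}\,dr$.

Define the *boundary measure* $\nu$ as the image of $e^{-N\sigma_t(r)}\,dr/M(Q_t)$ under $r\mapsto r+\sigma_t(r)p_0$. Its total mass is $N$. We can generate $X$ as $q+\zeta p_0$, where $q$ has law $\nu/N$ and $\zeta$ is an independent exponential variable with rate $N$. Taking the right derivative under the integral gives

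$$-\frac{d}{dt}\log M(Q_t)=\nu\{g=t\}=N-\nu\{g>t\}. \tag{4}$$

A test *binds* at $q$ if its slack there equals $t$. By (4), our task is to show that no test binds on a fixed fraction of the boundary.

### 3.2 Locating the Boundary Measure

At $\nu$-almost every $q$, there is a unique linear functional $a_q$ that has $a_q(p_0)=1$ and attains its minimum over $Q_t$ at $q$. We ignore the remaining points. Since $Q_t+\Lambda\subseteq Q_t$, the functional $a_q$ is non-negative on $\Lambda$. Put

$$\mathcal I(w)=\int|a_q(w)|\,d\nu(q),\qquad w\in\mathcal P_k.$$

The next claim is an $L^1$ form of the Cramér–Rao inequality.

**Claim 3.1** *For every linear functional $f$, every $w\in\mathcal P_k$ and every $y\in\mathbb R$,*

$$|f(w)|\le4\,\mathcal I(w)\,\mathbb E|f(X)-y|.$$

**Proof.** For bounded Lipschitz $\psi$, the divergence theorem gives

$$\mathbb E\,\partial_w\psi(X)=N\ell(w)\,\mathbb E\psi(X)-\int\psi(q)a_q(w)\,d\nu(q).$$

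Taking $\psi=1$ shows that $N|\ell(w)|\le\mathcal I(w)$. Taking $\psi$ to be $f-y$ truncated to $[-s,s]$ then gives

$$|f(w)|\Pr[|f(X)-y|<s]\le2s\,\mathcal I(w).$$

Integrating the resulting lower bound on $\Pr[|f(X)-y|\ge s]$ over $s$ proves the claim. □

We now assign locations in $Z$ to the functionals $a_q$. We have $\partial_i(e^{-z_i}\partial_ip)=-e^{-z_i}(H_p)_{ii}$. So, given concavity, the condition $\partial_ip\ge0$ need only be checked on the face of $Z$ where $z_i$ is largest. Thus $\Lambda$ is defined by the following compact family of *elementary functionals*:

- $p\mapsto v'H_p(z)v$, for $z\in Z$ and unit vectors $v$;
- $p\mapsto\partial_ip(z)$, for $z$ in the $i$th upper face of $Z$.

Each takes the value one at $p_0$. By the bipolar theorem, $a_q$ is their average under a probability measure $\alpha_q$, which we select measurably in $q$.

If a linear test binds at $q$, uniqueness gives $a_q=a_i$. If a Hessian test binds, then $a_q$ is an elementary functional at $z_j$. In that case we take $\alpha_q$ to be the corresponding point mass, using the first such test if there are several.

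For $A\subseteq Z$, let $\alpha_q(A)$ be the mass of the functionals located in $A$, and define $\rho(A)=\int\alpha_q(A)\,d\nu(q)$. Then $\rho(Z)=N$ and

$$\mathcal I(w)\le C\int_Z\big(|\nabla w|+\|\nabla^2w\|\big)\,d\rho.$$

Let $P$ be a polynomial with terms of total degree two and three only, and let $\|P\|$ be its largest absolute coefficient. For $z\in Z$, Result A.1 in the appendix provides $w_{z,P}\in\mathcal P_k$ whose derivatives of orders one to three at $z$ are those of $y\mapsto k^{-2}P(k(y-z))$. Its decay estimate gives

$$\mathcal I(w_{z,P})\le C\|P\|\int(1+k|y-z|)^{-n-2}\,d\rho(y). \tag{5}$$

We also need to control the local size of $H_X$. Define

$$U(y)=\sum_{|\beta|\le n+3}\ \sum_{i,l}k^{-|\beta|}\,|\partial^\beta(H_X)_{il}(y)|,\qquad S_z=1+k^n\int_{|y-z|\le1/k}U(y)\,dy.$$

By the Sobolev inequality on a ball, rescaled,

$$\|\partial^\beta H_X(y)\|\le Ck^{|\beta|}S_z\qquad\text{for }|y-z|\le1/k,\ |\beta|\le2. \tag{6}$$

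**Claim 3.2** *There are a constant $\theta>0$ and a closed set $D$ with $\rho(D)\ge3\theta N$ such that every $z\in D$ is at distance more than $1/k$ from the complement of $Z$ and satisfies*

$$\mathbb ES_z\le C,\qquad\mathcal I(w_{z,P})\le C\|P\|\quad\text{for all }P.$$

**Proof.** Let $B_3\subset B_2\subset B_1$ be cubes concentric with $B$, with sides $1/4$, $1/2$ and $3/4$ of its side. Take a smooth $\chi\ge0$ supported inside $B$ and equal to one on $B_1$. For $p\in\Lambda$, integration by parts and Condition A give

$$\int_{B_1}\|H_p\|\le\int\chi\operatorname{tr}H_p=-\int\big(p-\min_Bp\big)\sum_i(\partial_i\chi+\partial_i^2\chi)\le C\ell(p).$$

The $L^1$ Bernstein inequality states that $\int_{-1}^1\sqrt{1-x^2}\,|f'|\le Ck\int_{-1}^1|f|$ for polynomials of degree at most $k$ (see Ditzian and Totik, 1987). Applying it one variable at a time on nested cubes, and using (3), we obtain $\int_{B_2}\mathbb EU\le C$.

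The measure $m=\rho+k^n\,\mathbb EU(y)1_{B_2}(y)\,dy$ therefore has mass at most $Ck^n$. The continuous function

$$W(z)=\int(1+k|y-z|)^{-n-1}\,dm(y)$$

has integral at most $C$ over $\mathbb R^n$. Hence, for a constant $A_0$, the set $D_0=\{z\in B_3:W(z)\le A_0\}$ has at least half the volume of $B_3$.

Let $z\in D_0$, so that $\mathbb ES_z\le1+2^{n+1}A_0$. Take $P(y)=-|y|^2/2$ and $f(p)=(H_p)_{11}(z)$. Then $f(w_{z,P})=1$, and $\mathbb E|f(X)|\le C$ by (6). Claim 3.1 gives $\mathcal I(w_{z,P})\ge c$. On the other hand, (5) gives, for every $r_0>0$,

$$\mathcal I(w_{z,P})\le C\rho\{y:|y-z|\le r_0/k\}+CA_0/r_0.$$

For a large constant $r_0$, it follows that $\rho\{y:|y-z|\le r_0/k\}\ge c$.

Let $D$ be the closed $r_0/k$-neighborhood of $D_0$. Integrating the last inequality over $z\in D_0$ gives $\rho(D)\ge ck^n$. On $D$ we have $W\le(1+r_0)^{n+1}A_0$. For large $k$, the $1/k$-neighborhood of $D$ lies in $B_2$. The two remaining bounds now follow from (5) and the definition of $W$. □

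The set $D$ may depend on $t$ and on the battery, but the constants do not.

### 3.3 The Probability of a Small Slack

**Claim 3.3** *For $z\in D$, unit vectors $v$ and $\delta>0$,*

$$\Pr[v'H_X(z)v\le\delta]\le C\delta^{n+1/2},\qquad\Pr[\lambda_{\min}(H_X(z))\le\delta]\le C\delta^{1+n/2}.$$

**Proof.** We may assume that $\delta$ is less than a small constant. Complete $v=v_1$ to an orthonormal basis $v_1,\dots,v_n$, and define the linear map

$$J(p)=\Big(v_1'H_p(z)v,\ \dots,\ v_n'H_p(z)v,\ k^{-1}\nabla(v'H_pv)(z)\Big)\in\mathbb R^{2n}.$$

We first show that $J(X)$ is non-degenerate. For $w=w_{z,P}$ we have $H_w(z)=-\nabla^2P(0)$. The last $n$ coordinates of $J(w)$ equal $-\nabla\partial_v^2P(0)$ plus $k^{-1}$ times a bounded linear function of $\nabla^2P(0)$.

So, given a unit vector $y\in\mathbb R^{2n}$, we can choose first the quadratic and then the cubic part of $P$ to obtain $J(w)=y$ with $\|P\|\le C$. Claims 3.1 and 3.2, applied to the functional $y'J$, give

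$$\operatorname{Cov}J(X)\succeq cI. \tag{7}$$

Next we show that, for Borel sets $A\subseteq\mathbb R^{2n}$,

$$\mathbb E\big[S_z^{2n}\,1_{J(X)\in A}\big]\le C\operatorname{vol}(A). \tag{8}$$

Let $f$ be an affine function of $X$. Form a vector $Y$ by standardizing $J(X)$ and appending the standardized residual of the linear regression of $f$ on $J(X)$, omitting the residual if it vanishes. Then $Y$ is log-concave with mean zero and identity covariance, and $f^2\le(\mathbb Ef^2)(1+|Y|^2)$. By (F2) and (7),

$$\mathbb E\big[f^{2n}\,1_{J(X)\in A}\big]\le C(\mathbb E|f|)^{2n}\operatorname{vol}(A).$$

The variable $S_z$ is an integral of absolute values of such functions $f$. Minkowski's integral inequality and $\mathbb ES_z\le C$ now give (8).

Suppose that $v'H_X(z)v\le\delta\le1$ and $2^j\le S_z<2^{j+1}$, where $j\ge0$. Positive semidefiniteness and (6) give $|v_l'H_X(z)v|\le C\sqrt{2^j\delta}$ for $l\ge2$.

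The function $v'H_Xv$ is non-negative on the ball of radius $1/k$ about $z$. Apply Taylor's formula with a step of length $k^{-1}\sqrt{\delta/2^j}$ against its gradient. By (6), this gives $k^{-1}|\nabla(v'H_Xv)(z)|\le C\sqrt{2^j\delta}$.

Thus $J(X)$ lies in a box of volume at most $C\delta(2^j\delta)^{n-1/2}$. By (8),

$$\Pr\big[v'H_X(z)v\le\delta,\ 2^j\le S_z<2^{j+1}\big]\le C\,2^{-j(n+1/2)}\delta^{n+1/2}. \tag{9}$$

Summing over $j$ proves the first bound.

For the second, take a $\sqrt{\delta/2^j}$-net of the unit sphere with at most $C(2^j/\delta)^{(n-1)/2}$ elements. If $\lambda_{\min}(H_X(z))\le\delta$ and $S_z<2^{j+1}$, the element $v$ nearest to a minimizing eigenvector satisfies

$$v'H_X(z)v\le\delta+\|H_X(z)\|\,\delta/2^j\le C\delta.$$

Summing (9), with $C\delta$ in place of $\delta$, over the net and then over $j$ gives at most $C\delta^{1+n/2}\sum_j2^{-j(1+n/2)}$. □

### 3.4 Proof of Result 2.1

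Call a boundary point $q$ *central* if $\alpha_q(D)\ge\theta$. Since $\int\alpha_q(D)\,d\nu\ge3\theta N$, the central points have $\nu$-measure at least $2\theta N$.

Call a Hessian test *relevant* if its point lies in $D$. Call a linear test relevant if it is an average of elementary functionals under some $\alpha$ with $\alpha(D)\ge\theta$. By our choice of $\alpha_q$, if any test binds at a central point, then a relevant test does.

Consider a relevant linear test $a$, and let $\alpha^D$ be its measure $\alpha$ conditioned on $D$. Since $D$ avoids the boundary of $Z$, the measure $\alpha^D$ charges only curvature functionals. All elementary functionals are non-negative at $X$. So if $a(X)\le2t$, Markov's inequality gives

$$\alpha^D\{(z,v):v'H_X(z)v\le4t/\theta\}\ge1/2.$$

Taking expectations and using Claim 3.3, we obtain $\Pr[a(X)\le2t]\le Ct^{n+1/2}$. For a relevant Hessian test, Claim 3.3 bounds the corresponding probability by $Ct^{1+n/2}$.

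We now convert these probabilities to boundary measure. Let $g_*$ be the slack of a test, and let $F$ be the part of the boundary where it binds. The representation $X=q+\zeta p_0$ gives

$$\Pr[g_*(X)<t+s]\ge\nu(F)(1-e^{-Ns})/N.$$

By (F1), the function $\Phi(s)=-\log\Pr[g_*(X)\ge t+s]$ is convex. It has $\Phi(0)=0$ and $\Phi'(0+)\ge\nu(F)$. Hence

$$t\,\nu(F)\le\Phi(t)\le2\Pr[g_*(X)\le2t],$$

provided that the last probability is at most $1/2$. For relevant tests this holds once $t$ is below a small constant.

The set where some relevant test binds therefore has measure at most

$$C\big(Lt^{n-1/2}+Gt^{n/2}\big).$$

For a small constant $c_1$, this is at most $\theta N$ whenever $0<t\le t_1=c_1\tau(L,G)$. For all such $t$ we conclude that $\nu\{g>t\}\ge\theta N$.

The function $\log M(Q_t)$ is Lipschitz and $Q_0=\Lambda$. Integrating (4) gives

$$e^{-(1-\theta)Nt_1}M(\Lambda)\le M(Q_{t_1})\le M(\Gamma+t_1p_0)=e^{-Nt_1}M(\Gamma).$$

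By (2), $R(\Gamma)\le e^{-\theta Nt_1}$. □

## 4 Nearly Optimal Batteries

In this section, constants depend only on $n$.

### 4.1 Definitions

Let $X$ now have density $e^{-N\ell}/M(\Lambda)$ on $\Lambda$. Its mean $\bar p$ is interior to $\Lambda$, and $\ell(\bar p)=1$. Consider the ratios

$$\frac{v'H_p(z)v}{v'H_{\bar p}(z)v},\qquad\frac{\partial_ip(z)}{\partial_i\bar p(z)},\qquad z\in Z,\ |v|=1,\ 1\le i\le n.$$

Let $m_-(p)$ and $m_+(p)$ be their minimum and maximum. Our batteries check the signs of some of these ratios. Let $g_-(p)$ and $g_+(p)$ be the minimum and maximum of those checked.

Then $\Lambda=\{m_-\ge0\}$ and $\Gamma=\{g_-\ge0\}$. Adding $s\bar p$ to $p$ increases all four quantities by $s$.

### 4.2 Choosing the Tests

We combine the Fekete point construction of Bloom et al. (2012) with the Chebyshev amplification of Barvinok (2014).

**Claim 4.1** *For $0<\delta\le1/2$ there is an integer $j\le C\delta^{-1/2}\log(k/\delta)$ with the following property. There are a linear battery of size at most $Ck^nj^{2n-1}$ and a grid battery of size at most $Ck^nj^n$, each satisfying on $\mathcal P_k$*

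$$\max\{g_--m_-,\ m_+-g_+\}\le\delta(g_+-g_-).$$

**Proof.** Every $d$-dimensional space of continuous functions on a compact set admits $d$ points such that the supremum of each $|f|$ is at most $d$ times its maximum on those points. To see this, maximize the absolute determinant of the evaluations of a basis. The associated Lagrange functions are then bounded by one.

By shifting and rescaling $p$, it suffices to prove the following: if the checked ratios lie in $[-1,1]$, then all ratios lie in $[-1-\delta,1+\delta]$.

Let $T_j$ be the Chebyshev polynomial of even degree $j$. It satisfies $|T_j|\le1$ on $[-1,1]$ and $T_j\ge-1$ everywhere. For $|x|\ge1+\delta$ it satisfies $T_j(x)\ge2^{j\sqrt\delta-1}$.

For the linear battery, apply $T_j$ to the ratios. For curvature ratios, the result is a polynomial divided by the fixed function $(v'H_{\bar p}v)^j$. This polynomial has degree less than $jk$ in each $z_i$ and is homogeneous of degree $2j$ in $v$. Treating the gradient ratios in the same way, we obtain a space of functions on the index set of dimension

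$$d\le(jk)^n\big((2j+1)^{n-1}+n\big).$$

Check the ratios at its $d$ points. Then $T_j$ of every ratio is at most $d$.

For the grid battery, let $A_p(z)$ be the $2n\times2n$ block diagonal matrix with blocks $H_p(z)$ and $\operatorname{diag}(\nabla p(z))$. The eigenvalues of $A_{\bar p}^{-1}A_p$ are real, and the extreme ones are the extreme ratios at $z$.

The function $\operatorname{tr}T_j(A_{\bar p}^{-1}A_p)$ is a polynomial of degree less than $2njk$ in each variable, divided by $(\det A_{\bar p})^j$. These functions lie in a space of dimension $d\le(2njk)^n$. Use its $d$ points as the grid. Then $T_j$ of every eigenvalue, at every $z$, is at most $2n(d+1)$.

In both cases, an even $j$ of the stated order makes $2^{j\sqrt\delta-1}>2n(d+1)$, which proves the claim. □

### 4.3 Proof of Result 2.2

First use the linear battery of Claim 4.1 with $\delta=1/2$. On $\Lambda$ it gives $m_+\le2g_+$. Each checked ratio of $X$ is non-negative and log-concave with mean one. Summing (F3) over this battery gives

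$$\mathbb Ee^{m_+(X)/4}\le k^{C_0}$$

for a constant $C_0\ge1$.

Now take either battery with $\delta=\eta/(4C_0N\log k)$. Write $p=r+s\bar p$ with $r\in\ker\ell$, and integrate over $s$. This gives

$$\frac{M(\Gamma)}{M(\Lambda)}=\frac{\int e^{Ng_-(r)}\,dr}{\int e^{Nm_-(r)}\,dr}=\mathbb E\,e^{N(g_-(X)-m_-(X))}.$$

On $\Lambda$ we have $g_--m_-\le\delta m_+$. Since $4N\delta\le1$, Jensen's inequality gives

$$1/R(\Gamma)\le\big(\mathbb Ee^{m_+(X)/4}\big)^{4N\delta}\le e^\eta.$$

Thus $R(\Gamma)\ge1-\eta$. Finally, $j^2\le CK$ and $k^n\le2N$, so the batteries have the stated sizes. □

## 5 An Application to Posterior Distributions

In McCausland's consumer demand application, bundle $x$ is chosen from a finite budget with probability proportional to $e^{u(x)}$. Suppose we observe $T$ independent choices, from budgets of at most $m_0$ bundles each. Suppose also that every bundle offered satisfies

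$$|u(x)-u(x^*)|\le b_1\ell(p)\qquad\text{for all }p\in\Lambda, \tag{10}$$

with $b_1$ independent of $k$.

When $\ell$ is proportional to the range, (10) holds for all bundles. It also holds in his application, where $\ell$ is built from the $\Delta u_i$ and $x^*=(1,1)$. There, every non-zero integer bundle dominates $(1,0)$ or $(0,1)$, which bounds $u(x)$ below, and (1) bounds it above.

**Result 5.1** *Assume Condition A and (10), and let $k\ge k_0$. Place a proper flat prior with radial density $h$ on the cone $\Gamma$ of any battery. The posterior probability of regularity is at most*

$$2\exp\big(CT-cN\tau(L,G)\big),$$

*where the constants may also depend on $m_0$, $b_1$ and $h$.*

**Proof.** Add the inequalities (10), at most $2m_0T$ in number, to the battery. This gives a cone $\Gamma'$ with $\Lambda\subseteq\Gamma'\subseteq\Gamma$.

Let $s_0$ be a median of $h$. The likelihood is at most one everywhere, and at least $(m_0e^{2b_1s_0})^{-T}$ on $\Gamma'\cap\{\ell\le s_0\}$. The posterior probability of $\Lambda$ is therefore at most $2(m_0e^{2b_1s_0})^TR(\Gamma')$.

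If $T\le N$, then $\tau(L+2m_0T,G)\ge c\,\tau(L,G)$, and Result 2.1 applies. If $T>N$, the bound is trivial once $C\ge c$. □

For example, suppose the grid has a fixed number of points per coefficient and $T=o(N)$. Then a posterior draw that is regular on the grid is regular everywhere with probability exponentially small in $N$.

## 6 Conclusions

For McCausland's functional form and flat priors, we have found, up to logarithms, how many fixed necessary conditions are needed to make a draw regular with high probability. The number is $N^{n+1/2}$ for linear inequalities and $N^{1+n/2}$ for grid points. No placement of the tests improves these exponents. With two or more goods, eigenvalue tests reduce the required number of tests by a power of $N$.

The results do not cover sufficient conditions or searches that adapt to the draw. They do not show that McCausland's simulations, which include such searches, accepted irregular functions. They show how large $V$ would have to be to replace those searches under the flat prior.

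Our constants are not numerical, and the batteries of Section 4 come from an existence argument. We leave open whether the logarithms can be removed, and whether the rate in Result 2.1 is sharp for batteries well below the critical size.

## A On Localized Polynomials

**Result A.1** *Let $k$ be sufficiently large, let $z\in Z$, and let $P$ have terms of total degree two and three only. There is a $w\in\mathcal P_k$ whose derivatives of orders one to three at $z$ agree with those of $k^{-2}P(k(y-z))$, and which satisfies*

$$|\nabla w(y)|+\|\nabla^2w(y)\|\le C\|P\|(1+k|y-z|)^{-n-2}\qquad\forall y\in Z.$$

**Proof.** We use a kernel of Jackson type. Let $r=n+5$, and let $j$ be the largest odd integer not exceeding $k/(4r)$. Define

$$\kappa(x)=\frac{\sin(j\arcsin x)}{jx}.$$

This is an even polynomial of degree $j-1$ with $\kappa(0)=1$. The function $(\sin s)/s$ and its first two derivatives are $O((1+|s|)^{-1})$. Since $\arcsin x$ and $(\arcsin x)/x$ are smooth on $[-1/2,1/2]$, it follows that

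$$|\kappa^{(l)}(x)|\le Ck^l(1+k|x|)^{-1}\qquad\text{for }|x|\le1/2,\ l\le2.$$

Put $\omega=2\kappa^r-\kappa^{2r}=1-(1-\kappa^r)^2$. Then $\omega-1$ vanishes to order four at zero. In the same range of $x$ and $l$, we have $|\omega^{(l)}(x)|\le Ck^l(1+k|x|)^{-r}$.

With $d_0=2\operatorname{diam}Z$, let

$$w(y)=k^{-2}P(k(y-z))\prod_{i=1}^n\omega\big((y_i-z_i)/d_0\big),$$

and subtract its constant term. Its degree in each variable is at most $3+k/2<k$, and it has the required derivatives at $z$.

By the product rule, its first and second derivatives are bounded on $Z$ by

$$C\|P\|(1+k|y-z|)^3\prod_i(1+k|y_i-z_i|)^{-r}\le C\|P\|(1+k|y-z|)^{-n-2}.\qquad\square$$
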